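# Uniform Convergence of Lifted Parametric Sum of Squares Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider polynomial optimization problems whose feasible sets lie in a fixed cube and depend on a parameter. Renner (2012) stated that their Schmüdgen relaxations converge uniformly over compact parameter sets. This fails, and for a family in three variables no bounded number of redundant constraints of bounded degree restores it for all linear objectives. We show that auxiliary variables do. Every nonempty compact semi-algebraic subset of $[-1,1]^n$ is the projection of a basic closed set in $3n+1$ variables on which, for every objective $f$, the relaxation of order $k\ge C\deg f$ has error at most $C(\deg f)^4\|f\|k^{-4}$. The size of this lift and the constant $C$ depend on $n$ and on the number and degrees of the defining polynomials, but not on their coefficients. With further variables the lift is polynomial in the parameter. For sets of dimension at least four, no lift improves the exponent 4. For families with volumes bounded away from zero, we characterize when uniform convergence can be had without auxiliary variables.

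**Keywords:** parametric optimization, Schmüdgen's Positivstellensatz, convergence rate, extended formulations

## 1 Introduction

The relaxations of Lasserre (2001) and Parrilo (2000) bound the minimum of a polynomial from below by semi-definite programs. We study them for the parametric problem

$$f^*(p)=\min\{f(x,p)\mid x\in[-1,1]^n,\ g_1(x,p)\ge0,\dots,g_m(x,p)\ge0\},\tag{1}$$

where $p$ ranges over a compact semi-algebraic set $P$. Its relaxation of order $k$ is

$$f_k^*(p)=\sup\{\rho\mid f(X,p)-\rho\in T_k(g(\cdot,p))\},\tag{2}$$

where $T_k$ is the preordering of the constraints, truncated at degree $k$. By Schmüdgen (1991), $f_k^*(p)\to f^*(p)$ for each $p$ with a nonempty feasible set.

Renner (2012) stated that the error is $O(1/k)$ uniformly in $p$, with constants that, after a normalization, do not involve the coefficients of the $g_i$. His motivation was the computation of generalized Nash equilibria. There the parameter is the strategy of the other agents, so one order $k$ has to serve all $p$. The statement is false (Proposition 6). Its proof quotes a bound in Pólya's theorem that cannot hold as quoted, since multiplying the form by a large constant makes the bound arbitrarily small.

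The known degree bounds for general sets depend on the coefficients, as they must. This applies to Schweighofer (2004), Baldi et al. (2022) and Heijmans-Kuryatnikova et al. (2026), and to the recent work on sharp bounds by Blomenhofer et al. (2026) and Zhao and Gan (2026). For a fixed description the error can be as large as order $k^{-2}$ (Stengle, 1996). The kernel method gives the rate $k^{-2}$ on the sphere and the cube (Fang and Fawzi, 2021; Laurent and Slot, 2023). Henrion et al. (2024) give a parametric example in which the order of exactness is unbounded. Coefficient-free bounds are known for certificates with denominators (Lombardi et al., 2020), but these do not apply to (2).

We prove that the dependence on the coefficients disappears after a reformulation with auxiliary variables, chosen independently of the objective. The rate is then $k^{-4}$, however singular the set. We also show that this rate is optimal from dimension four on, and that auxiliary variables cannot be avoided in general.

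## 2 Main result

Our conventions are the following.

- $\|f\|$ is the sum of the absolute values of the coefficients of $f$, and $\Sigma$ is the cone of sums of squares.
- A *system* is a finite list $a$ of polynomials. We write $K(a)$ for the set of points of $[-1,1]^n$ where all $a_i\ge0$, and $v_a(x)=\max(0,\max_i -a_i(x))$. An equation is listed as two inequalities.
- $T_k(a)$ consists of the sums $\sum_\delta\sigma_\delta a^\delta$ with $\sigma_\delta\in\Sigma$ and $\deg(\sigma_\delta a^\delta)\le k$. Here $a^\delta$ runs over the products of sublists of the $a_i$ and the $1\pm X_j$. We put $\operatorname{val}_k(f,a)=\sup\{\rho\mid f-\rho\in T_k(a)\}$.
- A system has *format* $(m,d)$ if it has at most $m$ members, of degree at most $d$, where $m,d\ge1$. A set has this format if it is a Boolean combination of sign conditions on such a system.
- A *lift* of $K\subset[-1,1]^n$ is a system $b$ in $X$ and auxiliary variables such that $K(b)$ projects onto $K$.

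**Theorem 1.** *For all $n,m,d$ there is a constant $C$ with the following property. Every nonempty compact set $K\subset[-1,1]^n$ of format $(m,d)$ has a lift $b$ of format $(C,C)$, with $2n+1$ auxiliary variables, such that*

$$f-\min_K f+\frac{Ce^4\|f\|}{k^4}\in T_k(b)\tag{3}$$

*for every $f\in\mathbb R[X]$ of degree $e\ge1$ and every $k\ge Ce$.*

**Corollary 2.** *With the same $b$ and $C\ge1$, if $f^*=\min_Kf>0$, then $f\in T_k(b)$ for all $k\ge Ce\,(\|f\|/f^*)^{1/4}$.*

*Proof.* Since $f^*\le\|f\|$, we have $k\ge Ce$, and the error term in (3) is at most $f^*$. ∎

From now on $P$ is compact and semi-algebraic, the $g_i$ are polynomials in $(X,p)$, and $K(p)=K(g(\cdot,p))$ is nonempty for all $p\in P$. The lifted problem can again be given the form (1).

**Theorem 3.** *There are a constant $C$ and a system $G$ of polynomials in $X$, $p$ and finitely many auxiliary variables such that, for every $p\in P$, the system $G(\cdot,p)$ is a lift of $K(p)$ and*

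$$0\le\min_{K(p)}f-\operatorname{val}_k(f,G(\cdot,p))\le\frac{Ce^4\|f\|}{k^4}$$

*for all $f\in\mathbb R[X]$ of degree $e\ge1$ and all $k\ge Ce$. In particular, the lifted relaxations of (1) converge to $f^*(p)$ uniformly on $P$ at the rate $O(k^{-4})$.*

Neither a constraint qualification nor continuity of $f^*$ is assumed. The next three results show what cannot be improved.

**Theorem 4.** *Let $b$ be any lift of a set $K$ of dimension at least 4. Then there are a quartic $f\in\mathbb R[X]$ and $c>0$ such that $\min_Kf-\operatorname{val}_k(f,b)\ge ck^{-4}$ for all $k\ge1$.*

**Theorem 5.** *Suppose that the volumes of the sets $K(p)$ are bounded away from zero. Then the following are equivalent.*

*(a) There are systems $a(p)$ in $X$, of one format, with $K(a(p))=K(p)$ and such that $\operatorname{val}_k(f,a(p))\to\min_{K(p)}f$ uniformly on $P$ for every $f\in\mathbb R[X]$.*

*(b) There is one format such that every Hausdorff limit of sets $K(p)$ equals $K(a)$ for a system $a$ of that format.*

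*The implication from (b) to (a) does not need the assumption on the volumes.*

**Proposition 6.** *Let $n=3$, $P=[0,\frac12]$, $u_\pm=\frac14-(X_1\mp\frac14)^2-X_2^2$ and*

$$g=\big(p-X_3,\ \ X_3(X_3-p),\ \ (p-X_3)u_-,\ \ pu_++p-X_3\big).$$

*For $f=X_1$ we have $\sup_p(f^*(p)-f_k^*(p))\ge\frac14$ for every $k$. Moreover, for any systems $a(p)$ in $X$ of one format with $K(a(p))=K(p)$, uniform convergence fails for some linear objective.*

Appending all products of constraints keeps the format bounded and turns Schmüdgen certificates into Putinar certificates. So these results also hold for Putinar's relaxations, the case raised at the end of Renner (2012).

The coefficients are removed by an explicit error bound. Call a system $a$ *$E$-regular* if it has format $(E,E)$, all $\|a_i\|\le1$, $K(a)\ne\emptyset$, and, in the maximum norm,

$$\operatorname{dist}(x,K(a))\le4\,v_a(x)^{1/E}\qquad\text{for all }x\in[-1,1]^n.\tag{4}$$

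**Theorem 7.** *Let $E=(m+d+n)^{6^{n+1}}$. Every nonempty compact set $K\subset[-1,1]^n$ of format $(m,d)$ is a union of at most $E$ sets $K(a)$, each with $a$ $E$-regular.*

## 3 Proof of the main theorems

### 3.1 Preliminaries

We have $T_kT_l\subset T_{k+l}$. The identity $2(1\pm uv)=(1+u)(1\pm v)+(1-u)(1\mp v)$, applied inductively to monomials, gives

$$\|r\|\pm r\in T_{\deg r}.\tag{5}$$

If a system contains an equation $u=0$, then every multiple $ru$ of degree at most $k$ lies in $T_{2k}$, because $4r=(r+1)^2-(r-1)^2$. For a quartic form $R$ in variables $H$ we have $\|R\|\,|H|^4\pm R\in\Sigma$, as one checks on monomials.

We use standard facts from Bochnak et al. (1998): quantifier elimination, semi-algebraic choice, stratification, Thom's lemma and the finiteness theorem. The last says that a closed semi-algebraic set is a finite union of basic closed sets. We also need the following three results.

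**Theorem 8** (Stengle, 1974; Lombardi et al., 2020). *If $F\ge0$ on $K(a)$, then $tF=F^{2\nu}+t'$ for some $t,t'\in T_k(a)$. If $F=0$ on $K(a)$, then $-F^{2\nu}\in T_k(a)$. Here $\nu\ge1$ and $k$ are bounded in terms of the number of variables, the format of $a$ and $\deg F$.*

**Theorem 9** (Yomdin, 1987; Gromov, 1987; see Burguet, 2008). *For all $n,m,d,r$ there is $N$ such that every nonempty compact set $K\subset[-1,1]^n$ of format $(m,d)$ is the union of the images of $N$ continuous maps $[0,1]^n\to K$. Their graphs have format $(N,N)$, and on the open cube they are $C^r$ with all derivatives of order at most $r$ bounded by $N$.*

**Theorem 10** (Sadullaev, 1983). *Let $S,S'$ be compact subsets of an irreducible complex affine variety, with $S$ not pluripolar in the variety. Then there is $C$ such that $\max_{S'}|r|\le C^{\deg r}\max_S|r|$ for all polynomials $r$.*

### 3.2 An error bound without coefficients

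We make the classical construction of stratifying families quantitative (Bochnak et al., 1998, Section 9.1). Related qualitative results on limits of semi-algebraic families are due to Bröcker (1992) and Lion and Speissegger (2004).

**Lemma 11.** *Let $\mathcal S$ be a finite set of univariate polynomials with degrees in $[1,D]$ and leading coefficients $\pm1$. Suppose that for each $u\in\mathcal S$ of degree $j\ge2$, one of $\pm u'/j$ lies in $\mathcal S$, and that $I=\{t\mid u(t)\ge0\text{ for all }u\in\mathcal S\}$ is nonempty. If $0\le\theta\le1/(8D)$ and $u(x)\ge-\theta^D$ for all $u\in\mathcal S$, then $\operatorname{dist}(x,I)\le8\theta$.*

*Proof.* Let $y\in I$ be nearest to $x$. By symmetry assume $\rho=x-y>0$. Put $\eta_j=\theta^D(1+D\rho)^{j-1}$.

Every $u\in\mathcal S$ of degree $j$ satisfies $u\ge-\eta_j$ on $[y,x]$. For $j=1$ this holds because it holds at both endpoints. For $j\ge2$, induction gives $u'\ge-D\eta_{j-1}$ or $u'\le D\eta_{j-1}$ on $[y,x]$. Integrating from $y$ in the first case and from $x$ in the second yields $u\ge-\theta^D-D\rho\eta_{j-1}\ge-\eta_j$.

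Now take $u\in\mathcal S$ of least degree $j$ that is negative immediately to the right of $y$. Then $u(y)=0$. If $j=1$, we get $\rho\le\theta^D$. Otherwise $u'$ is also negative immediately to the right of $y$, so minimality forces $-u'/j\in\mathcal S$. Hence $u\le D\rho\eta_{j-1}\le\eta_j$ on $[y,x]$. Chebyshev's bound for monic polynomials gives $(\rho/4)^j\le\eta_j$. Thus $\rho\le4\theta(1+D\rho)\le4\theta+\rho/2$. ∎

For a form $u$ let $[u]$ be the maximum of $|u|$ on the unit sphere. By Kellogg (1928), $|\nabla u|\le(\deg u)[u]$ on the unit ball. A *cell* of a finite set of forms is the nonempty solution set of a condition prescribing the sign ($+$, $-$ or $0$) of each form.

**Lemma 12.** *Let $D\ge2$, let $\mathcal F$ be a set of at most $D$ nonzero forms on $\mathbb R^\ell$ with degrees in $[1,D]$, and put $E=D^{6^\ell-1}$. There is a set $\mathcal G=-\mathcal G$ of at most $E$ forms $u$, with $\deg u\le E$ and $[u]=1$, that contains a scalar multiple of each member of $\mathcal F$. It has at most $E$ cells. Each cell $\Omega$ is connected and satisfies, in the Euclidean norm,*

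$$\operatorname{dist}(x,\Omega)\le2\,v_{\mathcal G_\Omega}(x)^{1/E}\quad\text{for }|x|\le1,\qquad\text{where }\mathcal G_\Omega=\{u\in\mathcal G\mid u\ge0\text{ on }\Omega\}.$$

*Proof.* We use induction on $\ell$. If $\mathcal F$ is empty, which includes the case $\ell=0$, take $\mathcal G$ empty.

*Coordinates.* Two forms satisfy $[uw]\ge4^{-\deg(uw)}[u][w]$. To see this, restrict them to a great circle through a maximizer of each. The Mahler measure is multiplicative, and for a trigonometric polynomial of degree $j$ it lies between $4^{-j}$ times the maximum modulus and the maximum modulus.

It follows that a maximizer $\omega$ of $\prod_{u\in\mathcal F}|u|$ on the sphere satisfies $|u(\omega)|\ge[u]/B$ for all $u\in\mathcal F$, where $B=4^{D^3}$. Rotate $\omega$ to the last basis vector and divide each $u$ by $u(\omega)$. Let $\mathcal P$ consist of these forms and their nonconstant derivatives of all orders in $X_\ell$, made monic in $X_\ell$. Then $|\mathcal P|\le D^2$, and $[u]\le B$ on $\mathcal P$ by Kellogg's inequality.

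*Cells.* The nonzero principal subresultant coefficients in $X_\ell$ of pairs from $\mathcal P$ are at most $D^5$ forms on $\mathbb R^{\ell-1}$, of degree at most $D^2$. Induction, with $D^5$ in place of $D$, gives $\mathcal G'$ and $E'$ with $D^5E'\le E$. Let $\mathcal G$ consist of $\mathcal G'$ and the forms $\pm u/[u]$ with $u\in\mathcal P$.

Over a cell $\Omega'$ of $\mathcal G'$, the degrees of all pairwise greatest common divisors in $\mathcal P$ are constant. Since $\Omega'$ is connected, the real roots form disjoint continuous graphs, and the signs are constant on these graphs and on the bands they bound (Basu et al., 2006, Section 5.1). By Thom's lemma, each cell $\Omega$ of $\mathcal G$ is one such graph or band, and the closure of each of its fibers is obtained by relaxing the strict inequalities. So $\Omega$ is connected, and there are at most $(2D^3+1)E'\le E$ cells.

*Distances.* Write $x=(x',x_\ell)$ and $\rho=\operatorname{dist}(x,\Omega)$. As $\Omega$ is a cone, $\rho\le1$. It suffices to prove $\rho\le2\eta^{1/E}$ whenever $v_{\mathcal G_\Omega}(x)<\eta<1$.

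A point $y'$ of the cone $\overline{\Omega'}$ nearest to $x'$ satisfies $|y'|\le|x'|$ and $|x'-y'|<2\eta^{1/E'}$. Let $\mathcal S$ consist of the members of $\pm\mathcal P$ that are nonnegative on $\Omega$. For $u\in\mathcal S$, Kellogg's inequality gives

$$u(y',x_\ell)>-3DB\eta^{1/E'}\ge-\theta^D,\qquad\theta=3\cdot4^{D^2}\eta^{1/(DE')}.$$

The strict inequalities persist when we move $y'$ slightly into $\Omega'$. If $\theta\le1/(8D)$, Lemma 11 on the fiber over $y'$ gives $\rho\le2\eta^{1/E'}+8\theta\le8D\theta$. Otherwise $\rho\le1\le8D\theta$. In both cases $\rho\le2^{4D^2}\eta^{1/(DE')}$. Therefore

$$(\rho/2)^{4D^2}\le2^{-4D^2}\rho\le\eta^{1/(DE')},$$

and $4D^3E'\le E$ finishes the proof. ∎

*Proof of Theorem 7.* Apply Lemma 12 with $D=m+d+n$ and $\ell=n+1$ to $X_0$ and the homogenizations of the nonconstant polynomials describing $K$. Its exponent is $E_0=E/D$.

Let $\Omega$ be a cell meeting $\{1\}\times K$. Its closure lies in the closed cone over $\{1\}\times K$. Let $a$ consist of the polynomials $(n+1)^{-E_0}u(1,X)$ with $u\in\mathcal G_\Omega$. Iterating Kellogg's inequality gives $\|u\|\le(n+1)^{\deg u}$, so $\|a_i\|\le1$. By the lemma, $K(a)=\{x\mid(1,x)\in\overline\Omega\}$. These sets are nonempty and their union is $K$.

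For $x\in[-1,1]^n$, apply the lemma to $(1,x)/\sqrt{n+1}$. We obtain $\lambda\ge0$ and $z\in K(a)$ with

$$|(1,x)-\lambda(1,z)|\le2(n+1)^{3/2}v_a(x)^{1/E_0}\le2^Dv_a(x)^{1/E_0}.$$

So $\rho=|x-z|_\infty\le2^{D+1}v_a(x)^{1/E_0}$. Since $\rho\le2$, we get $(\rho/4)^D\le2^{-D-1}\rho\le v_a(x)^{1/E_0}$, which is (4). ∎

Pad all $E$-regular systems with zeros to length $E$. They form a semi-algebraic set $\mathcal R_E$. It is compact, because (4) passes to limits. Also by (4), the map $a\mapsto K(a)$ is Hausdorff continuous on $\mathcal R_E$.

### 3.3 Main part

The first lemma certifies an inequality between sums of squares in bounded degree and without denominators, at the cost of a loss in the exponent. Combining the finiteness theorem with Stengle's theorem to control the dependence on coefficients is an idea from Delzell (1984).

**Lemma 13.** *Given $E$, $B$ and the number of variables, there are $\nu$ and $C$ with the following property. If $a\in\mathcal R_E$, if $A,W\in\Sigma$ have degree and norm at most $B$, and if $W\le A$ on $K(a)$, then*

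$$CA^{8\nu}-W^{10\nu}\in T_C(a).$$

*Proof.* After scaling we may assume that $F=A-W$ has norm at most 1. Consider the set of all pairs $(a,F)$ with $a\in\mathcal R_E$, $\deg F\le B$, $\|F\|\le1$ and $F\ge0$ on $K(a)$. It is semi-algebraic, and it is compact because $K(a)$ is continuous. Write it as a finite union of basic closed sets.

On each piece apply Theorem 8, treating the coefficients of $a$ and $F$ as additional variables. Specializing them gives

$$tF=F^{2\nu}+t',\qquad t,t'\in T_C(a),\qquad\|t\|\le C.$$

Multiplying by powers of $F^2$ makes $\nu$ the same on all pieces.

For real numbers $A,W\ge0$ we have

$$W^{8\nu}(A-W)\le A^{8\nu+1},\qquad W^{10\nu}\le4^\nu W^{8\nu}(A-W)^{2\nu}+(2A)^{10\nu}.$$

For the second inequality, distinguish whether $W\ge2A$. A binary form that is nonnegative on the quadrant lies in the preordering generated by its two variables. So both differences become sums of squares when we substitute $A,W\in\Sigma$.

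Write $u\preceq w$ if $w-u\in T_C(a)$, with $C$ enlarged as needed. Using (5), we obtain

$$W^{8\nu}F^{2\nu}\preceq tW^{8\nu}F\preceq tA^{8\nu+1}\preceq\|t\|A^{8\nu+1},$$

and then $W^{10\nu}\preceq\big(4^\nu\|t\|A+2^{10\nu}A^{2\nu}\big)A^{8\nu}\preceq CA^{8\nu}$. ∎

The next lemma accounts for the exponent 4. It is a polynomial counterpart of the decomposition of Fefferman and Phong (1978). See Cartis and Zhu (2026) for related results on regularized Taylor models.

**Lemma 14.** *For every $n$ there is $c$ with the following property. If $\tau\in\mathbb R[H_1,\dots,H_n]$ has degree at most 3 and $q=\tau+|H|^4\ge0$ on $\mathbb R^n$, then $q+c|H|^4\in\Sigma$.*

*Proof.* Suppose first that $\tau=Q+S$ with a quadratic form $Q$ and a cubic form $S$. Then $Q\ge0$ and $S^2\le4Q|H|^4$. Rotate so that $Q=\sum\lambda_iH_i^2$ with $\lambda_1\ge\dots\ge\lambda_n\ge0$, and write $S=\sum H_iS_i(H_i,\dots,H_n)$.

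On the unit sphere of the subspace $H_1=\dots=H_{i-1}=0$ we have $|S|\le2\sqrt{\lambda_i}$. Hence $S_i=2\sqrt{\lambda_i}R_i$, with $\|R_i\|$ bounded in terms of $n$. Since

$$Q+S=\sum(\sqrt{\lambda_i}H_i+R_i)^2-\sum R_i^2,$$

the claim holds in this case with some constant $c_0>0$.

In general we may assume $q>0$, because the sums of squares of degree at most 4 form a closed cone. The function $\gamma(\mu)=\min_h(q(h)+\mu|h|^2)$ is continuous, positive and bounded on $[0,\infty)$. So there is $\mu>0$ with $\mu^2=16c_0\gamma$, where $\gamma=\gamma(\mu)$. A corresponding minimizer $h_0$ satisfies $\mu|h_0|^2\le\gamma$, hence $8c_0|h_0|^4\le\gamma/2$. The polynomials

$$q+\mu|H|^2-\gamma+c_0|H-h_0|^4,\qquad c_0\big(8|H|^4+8|h_0|^4-|H-h_0|^4\big),\qquad8c_0|H|^4-\mu|H|^2+\gamma/2$$

all lie in $\Sigma$. For the first, use the special case in the variables $H-h_0$. For the second, use the parallelogram identity twice. The third is a square. Adding them and the constant $\gamma/2-8c_0|h_0|^4\ge0$ gives $q+16c_0|H|^4$. ∎

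Let $\mathbb T=\{z\in\mathbb C^n\mid|z_i|=1\text{ for all }i\}$. We regard it as a subset of $[-1,1]^{2n}$, and $Z$ as $2n$ real variables.

**Lemma 15.** *Let $\psi:\mathbb T\to K\subset[-1,1]^n$ be $C^5$, with derivatives of order at most 5 bounded by $B$. Let $a$ be an $E$-regular system in $(X,Z)$ with $K(a)\subset\{(\psi(z),z)\mid z\in\mathbb T\}$, and let $a^+$ be $a$ together with the equations $|Z_i|^2=1$. If $f\in\mathbb R[X]$ has degree $e\ge1$ and $f\ge0$ on $K$, then for all integers $j\ge1$*

$$f+Ce^4\|f\|j^{-4}\in T_{C(e+j)}(a^+),$$

*where $C$ depends only on $n$, $B$ and $E$.*

*Proof.* Normalize $e^4\|f\|=1$. All constants $C$ below depend only on $n,B,E$. Fix $y\in\mathbb T$ and put

$$x_0=\psi(y),\qquad\Theta=|X-x_0|^4,\qquad\Delta=|Z-y|^2,\qquad h_i=\operatorname{Im}(\bar y_iZ_i).$$

Then $\Delta-|h|^2\in\Sigma$, and the $h_i$ are coordinates on $\mathbb T$ near $y$.

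*Step 1: reduction to a quartic.* Let $f_3$ be the cubic Taylor polynomial of $f$ at $x_0$. The integral remainder gives $f=f_3+\sum_{|\alpha|=4}r_\alpha(X-x_0)^\alpha$. For $0\le t\le1$ the substitution $X\mapsto(1-t)x_0+tX$ does not increase $\|\cdot\|$, so $\sum\|r_\alpha\|\le\binom e4\|f\|\le1$. For $R=(X-x_0)^\alpha$ and $r=r_\alpha$ we have $\Theta\pm R\in\Sigma$ and

$$2(\|r\|\Theta+rR)=(\|r\|+r)(\Theta+R)+(\|r\|-r)(\Theta-R).$$

Thus $q=f_3-\Theta$ satisfies

$$f-q\in T_{e+4}(a),\qquad\|q\|\le C,\qquad q\ge-2\Theta\ \text{ on }K.\tag{6}$$

*Step 2: a certificate adapted to $y$.* Let $\tau$ be the Taylor polynomial of degree 4 of $q\circ\psi$ at $y$ in the coordinates $h$. Then $\|\tau\|\le C$, and on all of $\mathbb T$

$$|q\circ\psi-\tau(h)|\le C\Delta^{5/2},\qquad q\circ\psi\ge-C\Delta^2.$$

Hence the part of $\tau$ of degree at most 3 is at least $-C|h|^4$ for $|h|\le\frac12$. The same holds for $|h|\ge\frac12$ because its coefficients are bounded. Apply Lemma 14 to this part, and bound the quartic part by its norm. This gives

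$$\tau(h)+C\Delta^2\in\Sigma.\tag{7}$$

The polynomial $w=q(X)-\tau(h)$ satisfies $w^2\le C\Delta^5$ on $K(a)$. By Lemma 13, $C\Delta^{40\nu}-w^{20\nu}\in T_C(a)$. Substituting $t=j^4w$ into the sum of squares $1+t+t^{20\nu}$, we deduce

$$w+j^{-4}\big(1+C(j^2\Delta)^{40\nu}\big)\in T_C(a).\tag{8}$$

Adding the memberships (6), (7) and (8) gives

$$f+j^{-4}\Phi(j^2|Z-y|^2)\in T_{e+C}(a),\qquad\Phi(t)=1+Ct^2+Ct^{40\nu},\tag{9}$$

where $\Phi$ does not depend on $y$, $j$ or $f$.

*Step 3: averaging.* As in the kernel method, we use a Jackson kernel

$$\kappa(\zeta)=c_j\prod_i|1+\zeta_i+\dots+\zeta_i^{j-1}|^{80\nu+2},$$

normalized to have mean 1 on $\mathbb T$. Let $\theta_i\in[-\pi,\pi]$ be the angles of $\zeta\in\mathbb T$. The $i$-th sum has modulus at most $Cj/(1+j|\theta_i|)$, and at least $j/2$ when $|\theta_i|\le1/j$. Hence

$$\kappa\le C\prod_ij\,(1+j|\theta_i|)^{-80\nu-2}.$$

So the mean $\beta$ of $\kappa(\zeta)\Phi(j^2|\zeta-\mathbf 1|^2)$ over $\mathbb T$ is at most $C$.

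Multiply (9) by $\kappa(\bar y_1Z_1,\dots,\bar y_nZ_n)$, which is a sum of squares of degree at most $Cj$. Average over all $y$ whose coordinates are roots of unity of one sufficiently large order. For $Z\in\mathbb T$ the terms are trigonometric polynomials in $y$, so this average equals their mean over $\mathbb T$. We obtain an element of $T_{C(e+j)}(a)$ that agrees with $f+\beta j^{-4}$ on $\mathbb R^n\times\mathbb T$.

By division, the difference is a sum of multiples of the $|Z_i|^2-1$ of degree at most $C(e+j)$. It therefore lies in $T_{2C(e+j)}(a^+)$. ∎

*Proof of Theorem 1.* Take the maps of Theorem 9 with $r=6$. They are $C^5$ up to the boundary of the cube. Composing them with $z\mapsto((1+\operatorname{Re}z_i)/2)_i$ gives maps $\psi:\mathbb T\to K$ whose images cover $K$. Their number, their $C^5$ norms and the formats of their graphs are bounded in terms of $n,m,d$.

Apply Theorem 7 to each graph. We obtain $E$-regular systems $a_1,\dots,a_N$ in $(X,Z)$, with $E$ and $N$ depending only on $n,m,d$. The projections of the $K(a_l)$ cover $K$, and Lemma 15 applies to each $a_l$.

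Take one more variable $Y$. Let $\Pi=\prod_{l=1}^N(Y-l/N)$, and let $L_l(Y)$ be the Lagrange polynomials for its roots. Define $b$ by

$$\Pi(Y)=0,\qquad L_l(Y)^2\,u\ge0\quad(u\in a_l^+,\ 1\le l\le N).\tag{10}$$

Then $K(b)=\bigcup_lK(a_l)\times\{l/N\}$, so $b$ is a lift of $K$ of bounded format.

Modulo $\Pi$, the $L_l^2$ are idempotents with sum 1. Suppose that a polynomial lies in every $T_k(a_l^+)$. Multiplying the $l$-th certificate by $L_l^2$ and adding shows that it lies in $T_{2k+C}(b)$. Now apply Lemma 15 to $f-\min_Kf$, whose norm is at most $2\|f\|$, with $j$ a fixed fraction of $k$. ∎

*Proof of Theorem 3.* All objects in the preceding construction have bounded format, so the requirements on them are first-order conditions on their coefficients. By semi-algebraic choice we may take the lift $b(p)$ of $K(p)$ semi-algebraic in $p$. Scale its members to norm at most 1, and write $Y$ for all its auxiliary variables. Partition $P$ into finitely many locally closed semi-algebraic sets on which $b$ is continuous.

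Fix such a set $S$. For $p\in\overline S\setminus S$ let $u(p)$ be the zero system. For other $p\in P$, choose semi-algebraically $p'\in S$ with $|p-p'|\le2\operatorname{dist}(p,S)$, and put

$$\delta(p)=\max_{x\in K(p)}\min_yv_{b(p')}(x,y),\qquad u(p)=\tfrac12\big(b(p')+\delta(p)\big).$$

Here $y$ ranges over the cube, and $\delta(p)\in[0,1]$ is added to each member. For every $p\in P$, the projection of $K(u(p))$ contains $K(p)$.

Let $p\to p_0\in S$. Then $p$ eventually avoids the closed set $\overline S\setminus S$, and $b(p')\to b(p_0)$. Also $\delta(p)\to0$, because limits of points of $K(p)$ lie in $K(p_0)$. So the closure $\Gamma_S$ of the graph of $u$ has the single point $b(p_0)/2$ over each $p_0\in S$.

Introduce variables $U$ for the coefficients of a system, and let $\mathbf b(X,Y;U)$ be the system with these coefficients. Impose

$$\mathbf b(X,Y;U)\ge0,\qquad(p,U)\in\Gamma_S.$$

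By the finiteness theorem and the device (10), the second condition can be written as polynomial inequalities with one more variable. Let $G$ be the union of these blocks over all $S$, with separate auxiliary variables for each block. Every block admits every $x\in K(p)$, and the block with $p\in S$ admits no other $x$. Thus $G(\cdot,p)$ is a lift of $K(p)$.

Now let $p\in S$ and $F\in T_k(b(p))$. Put $\zeta_i=U_i-u_i(p)$, where the $u_i(p)$ are the coefficients of $u(p)=b(p)/2$. Replacing $u(p)$ by $U$ in the certificate gives

$$F=F_1+\sum_i\zeta_ir_i,\qquad F_1\in T_{k+C}(G(\cdot,p)),\qquad\deg r_i\le k+C.$$

Each $\zeta_i$ vanishes on $K(G(\cdot,p))$. So Theorem 8 gives $-\zeta_i^{2\nu}\in T_C$, with $\nu$ and $C$ independent of $p$. For $\varepsilon>0$ and large $\lambda$ we have $\varepsilon-\zeta_i^2+\lambda\zeta_i^{2\nu}\in\Sigma$. Hence $\varepsilon-\zeta_i^2\in T_C$ for all $\varepsilon>0$. Finally,

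$$\zeta_ir_i=\lambda\Big(\zeta_i+\frac{r_i}{2\lambda}\Big)^2-\lambda\zeta_i^2-\frac{r_i^2}{4\lambda}.$$

Taking $\lambda$ large and using (5), we get $F+\varepsilon\in T_{2k+2C}(G(\cdot,p))$ for every $\varepsilon>0$. So $\operatorname{val}_{2k+2C}(f,G(\cdot,p))\ge\operatorname{val}_k(f,b(p))$, and Theorem 1 applies. ∎

### 3.4 Sharpness

The next proof restricts certificates to a local section of the lift, as in Scheiderer (2018). It then bounds derivatives by the degree, as in Stengle (1996).

*Proof of Theorem 4.* The projection of $K(b)$ to some four of the coordinates $X_i$ has nonempty interior. On some ball it has an analytic semi-algebraic section $s$, along which each constraint is positive or identically zero. Let $x$ be coordinates centered in this ball. Choose $R>0$ so small that $s$ and the square roots of the nonzero constraints extend holomorphically beyond the complex ball $|x|\le R$. Take

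$$f=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2+x_4^4-4x_1x_2x_3x_4.$$

This form is nonnegative and is not a sum of squares (Choi and Lam, 1977). Its minimum on $K$ is 0. If the theorem fails, there is a sequence of pairs $(k,\theta)$ with $\theta>0$, $f+\theta^4\in T_k(b)$ and $k\theta\to0$.

Restricting the certificate to the section gives $f+\theta^4=|V|^2$ on the real ball. The vector $V$ has at most $C^k$ components $(r\circ s)\sqrt{b^\delta\circ s}$, with $\deg r\le k$ and $b^\delta\circ s>0$. Here $C$ is independent of $k$ and $\theta$. The image of the real ball is not pluripolar in its Zariski closure, which is irreducible. So Theorem 10 gives $|V|\le C^k$ on the complex ball.

Fix a real unit vector $\omega$. The function $V(t\omega)/(t+i/k)^2$ is holomorphic on the upper half of the disc $|t|\le R$. Its norm is at most $C^k$ there, and at most $C$ on the diameter. The harmonic measure of the semicircle at $t$ is $O(|t|)$. By the two-constants theorem, the norm is therefore at most $C$ for $|t|\le R/(2k)$.

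By reflection, $|V(t\omega)|\le Ck^{-2}$ on the whole disc $|t|\le R/(2k)$. Let $V_2$ be the quadratic Taylor polynomial of $V$ at 0. Cauchy's estimates give

$$|V(x)-V_2(x)|\le Ck|x|^3\qquad\text{for real }|x|\le R/(4k).$$

For fixed $x$ we have $|\theta^{-2}V(\theta x)|^2=f(x)+1$, and $\theta^{-2}|V-V_2|(\theta x)=O(k\theta)$. So $f+1$ is a pointwise limit of sums of squares of quadratics, and hence lies in $\Sigma$. Then its leading form $f$ lies in $\Sigma$, a contradiction. ∎

**Lemma 16.** *Let $a_j\to a$ be systems of one format, with no member of $a$ equal to zero. Suppose that $K(a_j)$ converges to a set $L$ of positive volume. Then $L\subset K(a)$, and $\limsup_j\operatorname{val}_k(f,a_j)\le\min_{K(a)}f$ for all $k$ and $f$. If the relaxations of $f$ converge uniformly in $j$, then $\min_Lf=\min_{K(a)}f$.*

*Proof.* The inclusion follows by continuity. Suppose that $f-\rho\in T_k(a_j)$ for infinitely many $j$. Each summand $\sigma_ja_j^\delta$ lies between 0 and $\|f-\rho\|$ on $K(a_j)$. If the $\sigma_j$ were unbounded, normalizing them would give a limit $\sigma\ne0$ with $\sigma a^\delta=0$ on $L$, which is impossible. So a subsequence of the certificates converges, and $f\ge\rho$ on $K(a)$. The last claim follows because $\min_{K(a_j)}f\to\min_Lf$. ∎

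*Proof of Theorem 5.* Assume (a), and let $K(p_j)\to L$. Every neighborhood of $L$ contains some $K(p_j)$, so $L$ has positive volume. Normalize the members of $a(p_j)$ to norm 1, replacing zeros by the constant 1, and pass to a subsequence with $a(p_j)\to a$. For $x\in K(a)$, Lemma 16 with $f=|X-x|^2$ shows $x\in L$. So $L=K(a)$, which proves (b).

Assume (b), and take $E$ from Theorem 7. For $q\in\mathcal R_E^E$ put $L_q=\bigcup_lK(q_l)$. Let $Q$ be the closure of the set of $q$ for which $L_q$ is one of the $K(p)$. It is compact and semi-algebraic, and $q\mapsto L_q$ is continuous on it. So each $L_q$ is a limit as in (b).

We claim that on each compact semi-algebraic $Q_1\subset Q$ there is a bounded semi-algebraic choice of systems $a(q)$, of one format, such that

$$q_j\to q\ \text{ and }\ a(q_j)\to\bar a\quad\Longrightarrow\quad K(\bar a)=L_q.\tag{11}$$

We use induction on $\dim Q_1$. By (b) there is a bounded semi-algebraic choice $a_0(q)$ with $K(a_0(q))=L_q$. It is continuous outside a compact semi-algebraic set $Q_2\subset Q_1$ of smaller dimension. If $Q_2$ is empty, we are done. Otherwise let $a_1$ satisfy (11) on $Q_2$. Choose semi-algebraically a point $q'\in Q_2$ nearest to $q$, and put

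$$a(q)=\big(a_0(q),\ a_1(q')+\delta(q)\big),\qquad\delta(q)=\max_{L_q}v_{a_1(q')}.$$

Then $K(a(q))=L_q$, so $L_q\subset K(\bar a)$ in (11). If $q\notin Q_2$, then $\bar a$ contains $a_0(q)$. If $q\in Q_2$, then $q_j'\to q$ and $\delta(q_j)\to0$, so $\bar a$ contains the limit of the $a_1(q_j')$. In both cases $K(\bar a)=L_q$, which proves the claim.

Now fix $f$ and $\varepsilon>0$. Every sequence in $Q$ has a subsequence with $q_j\to q$ and $a(q_j)\to\bar a$. By (11) and Schmüdgen's theorem, $f-\min_{L_q}f+\varepsilon$ has a certificate for $\bar a$. Using the same multipliers with $a(q_j)$ leaves an error of bounded degree whose norm tends to zero, and (5) absorbs it. So one order $k$ gives a gap of at most $2\varepsilon$ for all large $j$. This proves uniform convergence on $Q$, and hence (a). ∎

*Proof of Proposition 6.* Let $D_\pm=\{u_\pm\ge0\}\subset\mathbb R^2$. These are two overlapping discs. Since $u_+=u_-+X_1\ge-1$ on $D_-$, for $p>0$ we have

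$$K(p)=\big(D_-\times[-1,0]\big)\cup\big(D_+\times\{p\}\big).$$

So the minimum of $X_1$ is $-\frac34$ for $p>0$, while $K(0)$ contains $[-1,1]^2\times\{0\}$. Lemma 16 gives $\limsup_{p\to0^+}f_k^*(p)\le-1$, which proves the first claim.

Suppose that systems $a(p)$ of one format give uniform convergence for all linear objectives. Normalize them as above and take a limit $a$ along a sequence $p\to0^+$. By Lemma 16, $K(a)$ lies between the limit $L$ of the $K(p)$ and the convex hull of $L$. Its slice $S$ at $X_3=0$ is therefore a basic closed set with

$$D_-\cup D_+\subset S\subset\operatorname{conv}(D_-\cup D_+).$$

The left half of the circle $u_-=0$ lies on the boundary of $S$. Looking at a generic point of this arc, we see that some polynomial defining $S$ contains the irreducible factor $u_-$ to an odd power. That polynomial also changes sign at generic points of the circle in the interior of $D_+$. This contradicts $D_+\subset S$. ∎

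## 4 Conclusion

Parametric Schmüdgen relaxations need not converge uniformly, and redundant constraints of bounded format do not always help. For a compact parameter set and nonempty feasible sets in a fixed cube, a lift always gives uniform convergence at the rate $k^{-4}$. In a game of this kind, one can test whether each agent's cost at a feasible strategy profile exceeds the lifted relaxation value by at most $Ck^{-4}$. Every equilibrium passes this test, and every profile that passes is a $Ck^{-4}$-equilibrium.

The error bound of Theorem 7 is explicit, but we have not estimated the constant in Theorem 1, and our lifts are far too large for computation. It remains to find smaller lifts, to determine the best exponent for sets of dimension below four, and to find a criterion like Theorem 5 for families whose volumes tend to zero.
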